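# Distinguishability of two sets of hypotheses determines the minimax rate of estimation up to logarithms

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62C20; Secondary 62G05, 62G10, 62B10.

*Key words and phrases.* Distinguishability, minimax estimation, composite hypotheses, Gaussian white noise, density estimation, metric entropy.

**Abstract.** An unknown function $S$ from a bounded set $\Theta\subset L_2$ is observed in Gaussian white noise, or is the density of a sample. The loss is an arbitrary pseudometric on $\Theta$. Let $\rho_n$ be the largest distance between two subsets of $\Theta$ that cannot be distinguished from $n$ observations. No estimator has accuracy better than $\rho_n/2$. We prove a converse: $O(n\log n)$ observations suffice to estimate $S$ with accuracy $O(\rho_n\log n)$. Hence estimating $S$ is, up to logarithms, no harder than estimating its hardest Lipschitz functional. The result holds in every dominated model of finite metric entropy or finite doubling dimension, with $\log n$ replaced by the logarithm of that quantity. An example shows that some additional observations are necessary. We do not know whether the logarithms are.

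## 1. General Setting and Main Result

Ermakov (1996) characterized the distinguishability of two bounded sets of signals, or of densities, by finite-dimensional projections, and discussed rates of distinguishability. He presented his criterion as an analogue of the theorem of Ibragimov and Khasminskii (1977) on consistent estimation. Related qualitative criteria are due to Le Cam and Schwartz (1960), Ermakov (2014) and Larsson, Ruf and Ramdas (2026). The analogy suggests a quantitative question. If we know which pairs of subsets of a model can be distinguished, do we know how accurately its parameter can be estimated?

One direction is classical. Two indistinguishable sets at distance $\rho$ prevent estimation with accuracy better than $\rho/2$. This is Le Cam's (1973) method of two composite hypotheses.

Converses are known in two main situations. The first is that of a real-valued functional, where tests can be combined by bisection (Donoho and Liu (1991); see Polyanskiy and Wu (2019) for linear functionals). The second is that of a loss tied to the model, such as the Hellinger distance. There the errors of tests between balls are small enough to pay for a union bound over a net (Le Cam (1973), Birgé (1983, 2006)). Matching lower bounds then usually come from many hypotheses, through Fano's inequality (Yang and Barron (1999)). For a general loss, the union bound over $e^h$ points multiplies the sample size by $h$, which in nonparametric problems is typically a power of $n$.

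We show that $\log h$ suffices, for every model and every metric loss, at the price of a factor $\log h$ in accuracy. Particular testing or functional problems were known to be about as hard as estimating the whole parameter (Goldreich, Goldwasser and Ron (1998), Lepski, Nemirovski and Spokoiny (1999)). We know of no earlier general statement of this kind.

Let $X_1,X_2,\dots$ be i.i.d. with distribution $P_S$, $S\in\Theta$. We assume throughout that all $P_S$ are absolutely continuous with respect to one probability measure $\mu$. There are two main examples.

* *Signal in Gaussian white noise.* Here $\Theta\subset L_2(0,1)$ and $dX_i(t)=S(t)\,dt+dw_i(t)$. By sufficiency, $n$ observations amount to one observation with noise level $\epsilon=n^{-1/2}$.
* *Density.* Here $dP_S=S\,d\nu$ for a probability measure $\nu$.

Let $d$ be a finite pseudometric on $\Theta$. It need not be related to the measures $P_S$. For example, $d(S,S')$ may be the distance between $T(S)$ and $T(S')$ for any map $T$ into a metric space. We write $B(S,r)$ for the closed ball with center $S\in\Theta$, and $d(\Theta_1,\Theta_2)$ for the infimum of the distances between points of two sets. Tests and estimators may be randomized. Estimators are Borel maps into $\Theta$.

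Call $\Theta_1,\Theta_2\subset\Theta$ *$n$-distinguishable* if some test based on $n$ observations has both error probabilities at most $1/4$, uniformly over these sets. Define the rate of distinguishability and the minimax rate of estimation by

$$\rho_n=\sup\{d(\Theta_1,\Theta_2):\ \Theta_1,\Theta_2\subset\Theta \text{ are not } n\text{-distinguishable}\},$$

$$r_n=\inf\{r:\ \text{some estimator } \hat S \text{ satisfies } P_S^n(d(\hat S,S)\le r)\ge 3/4 \text{ for all } S\in\Theta\},$$

where $\sup\emptyset=0$. For $f:\Theta\to\mathbb R$, define $r_n(f)$ in the same way, with real-valued estimators and the error $|\hat f-f(S)|$. Let $l_n$ be the supremum of $r_n(f)$ over all $1$-Lipschitz $f$. Then

$$\rho_n\le 2l_n\le 2r_n. \tag{1.1}$$

For the first inequality, threshold an estimator of $f(S)=d(S,\Theta_1)$. For the second, use $f(\hat S)$.

Below, $K$ is the Kullback–Leibler divergence, $I$ is mutual information, $H$ is entropy, and logarithms are natural.

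**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $n\ge1$, $\rho>0$ and $h\ge2$. Assume that any two finite sets $\Theta_1,\Theta_2\subset\Theta$ with $d(\Theta_1,\Theta_2)>\rho$ are $n$-distinguishable. Assume also one of the following conditions.*

*(E) The set $\Theta$ is covered by at most $e^h$ balls of radius $\rho$.*

*(I) There is a probability measure $P$ such that $K(P_S^n,P)\le h$ for all $S\in\Theta$.*

*(D) Every ball is covered by at most $e^h$ balls of half its radius.*

*Then, for every integer $j\ge1$,*

$$r_N\le Cj\rho\qquad\text{for all } N\ge Cj\,h^{1/j}\,n. \tag{1.2}$$

*In particular, $r_N\le C\rho\log h$ for all $N\ge Cn\log h$.*

For bounded sets, as considered by Ermakov, condition (I) always holds.

**Corollary 1.2.** *In the problem of a signal in Gaussian white noise or in the density problem, let $\Theta$ be bounded in $L_2$, and let $d$ be any finite pseudometric on $\Theta$. There is $b\ge2$, depending only on $\sup_{S\in\Theta}\|S\|$, such that for all $n$*

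$$r_N\le C\rho_n\log(bn)\qquad\text{for all } N\ge Cn\log(bn).$$

*Consequently, if one of the sequences $\rho_n$, $l_n$, $r_n$ tends to zero, all three do. If one of them is at most $n^{-\gamma+o(1)}$ for some $\gamma>0$, all three are.*

Two sets that are not $n$-distinguishable carry priors whose mixtures are at total variation distance at most $3/4+\delta$, for any $\delta>0$ (Le Cam (1973)). Thus, for bounded sets, a lower bound based on two mixtures always gives the correct polynomial rate of estimation.

*Remark 1.* Condition (D) involves neither boundedness nor the measures $P_S$. If $T$ takes values in a normed space of dimension $D$ and $d(S,S')=\|T(S)-T(S')\|$, it holds with $h=2D$. So in any dominated model the factors in Theorem 1.1 are $O(\log(2D))$, whatever the norm.

*Remark 2.* Proposition 4.1 shows that with $N=n$ the ratio $r_N/\rho_n$ can be of order $h$. We do not know whether the factors $\log h$ can be replaced by constants. The proof gives no efficient algorithm.

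The proof has two steps. First we use tests between random unions of balls to show that the entropy of a prior at radius $r+\rho$ is at most a constant multiple of the information that the data carry about an $r$-approximation of $S$. Then we show that a bounded number of further samples makes this information a small fraction of the entropy at radius $r$. The entropy therefore decreases geometrically while the radius grows only additively.

The first step adapts the soft covering argument of Han and Verdú (1993) and Hayashi (2006). The second uses the conditioning device of Montanari (2008) and Raghavendra and Tan (2012). Section 2 treats condition (E), and Section 3 reduces (I) and (D) to it.

## 2. Proof of Theorem 1.1. Sets of finite entropy

The distinguishability assumption of Theorem 1.1 is in force throughout Sections 2 and 3. Split the observations into blocks $Y_1,Y_2,\dots$ of length $n$, and let $Y$ denote one block.

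Average a test over $m$ blocks and compare the average with $1/2$. By Hoeffding's inequality:

$$\text{finite sets at distance greater than } \rho \text{ can be tested from } m \text{ blocks with errors at most } e^{-m/8}. \tag{2.1}$$

We call a random triple $(S,U,Y)$ *$r$-admissible* if:

* $S$ and $U$ take finitely many values in $\Theta$;
* $d(S,U)\le r$ almost surely;
* the conditional distribution of $Y$ given $(S,U)$ is $P_S^n$.

**Lemma 2.1.** *Let $(S,U,Y)$ be $r$-admissible. Let $S'$ be a copy of $S$ independent of $U$, and put $\kappa=\Pr(d(S',U)\le r+\rho)$. Then*

$$\log(1/\kappa)\le 4I(U;Y)+8.$$

*Proof of Lemma 2.1.* Clearly $\kappa>0$, and we may assume $\kappa<e^{-8}$. Put $M=\lfloor 1/(8\kappa)\rfloor$, so that $M\ge 1/(16\kappa)$ and $M\ge16$. Let $F$ be the support of $S$. For a tuple $\mathbf u=(u_1,\dots,u_M)$ of values of $U$, define

$$\Theta_1(\mathbf u)=\{S\in F:\min_i d(S,u_i)>r+\rho\},\qquad \Theta_2(\mathbf u)=\{S\in F:\min_i d(S,u_i)\le r\}.$$

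These sets are at distance greater than $\rho$. So there is a test $\phi(\mathbf u,\cdot)$ whose mean is at most $1/4$ on $\Theta_1(\mathbf u)$ and at least $3/4$ on $\Theta_2(\mathbf u)$. If one of the sets is empty, take a constant test.

Let $U_1,\dots,U_M$ be independent copies of $U$, independent of $(S,Y)$, and write $\phi=\phi((U_1,\dots,U_M),Y)$. The probability that $S\notin\Theta_1(U_1,\dots,U_M)$ is at most $M\kappa$. Therefore

$$E\phi\le 1/4+M\kappa\le3/8. \tag{2.2}$$

Let $g$ be the density of the law of $(U,Y)$ with respect to the product of its marginals. Weighting by $g(U_i,Y)$ has the same effect on $E\phi$ as replacing $U_i$ by $U$. After this replacement $S$ belongs to the second set. Hence $E[\phi\,g(U_i,Y)]\ge3/4$ for each $i$. Put

$$\bar g=g\,1\{g\le M/16\},\qquad q=\Pr(g(U,Y)>M/16),\qquad L=\frac1M\sum_{i=1}^M\bar g(U_i,Y).$$

Then

$$E[\phi L]\ge 3/4-q. \tag{2.3}$$

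Given $Y$, the terms of $L$ are independent, have a common mean $m(Y)\le1$, and have second moments at most $M/16$. So the conditional variance of $L$ is at most $1/16$, and

$$E(L-m(Y))_+=\tfrac12E|L-m(Y)|\le1/8.$$

Since $\phi L\le\phi+(L-m(Y))_+$, inequality (2.2) gives $E[\phi L]\le1/2$. By (2.3), $q\ge1/4$.

Finally, $-x\log x\le1/e$ implies $E(\log g(U,Y))_-\le1/e$. Thus

$$I(U;Y)+1/e\ \ge\ E(\log g(U,Y))_+\ \ge\ \tfrac14\log(M/16)\ \ge\ \tfrac14\log\frac1{256\kappa}.$$

The lemma follows because $4/e+\log256<8$. ∎

Lemma 2.1 bounds the average mass of a ball from below. We need a bound on the average logarithm of this mass, and obtain it by conditioning on level sets.

**Lemma 2.2.** *Let $(S,U,Y)$ be $r$-admissible, and let $Q$ be the law of $U$. Then*

$$E\log\frac1{Q(B(S,r+\rho))}\le 8I(U;Y)+41.$$

*Proof of Lemma 2.2.* Let $\ell=\lfloor-\log Q(B(S,r+\rho))\rfloor$. This is a function of $S$ with finitely many nonnegative integer values. Put $p_k=\Pr(\ell=k)$.

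Conditionally on $\ell=k$, the triple is still $r$-admissible, and the law of $U$ is at most $Q/p_k$. The quantity $\kappa$ for this conditional triple is therefore at most $e^{-k}/p_k$. By Lemma 2.1,

$$k\le\log(1/p_k)+4I(U;Y\mid\ell=k)+8.$$

Average over $k$ and use $I(U;Y\mid\ell)\le I(U;Y)+H(\ell)$. This gives

$$E\ell\le4I(U;Y)+5H(\ell)+8.$$

Comparison with the geometric distribution of ratio $e^{-1/10}$ gives

$$H(\ell)\le\tfrac1{10}E\ell-\log(1-e^{-1/10})\le\tfrac1{10}E\ell+2.4.$$

Hence $E\ell\le8I(U;Y)+40$. The logarithm in the lemma is at most $\ell+1$. ∎

Now fix $\Theta'\subset\Theta$ and a set $\mathcal N\subset\Theta$ of at most $e^h$ points such that every point of $\Theta'$ is within $\rho$ of $\mathcal N$. For a finitely supported prior $\pi$ on $\Theta'$ and $r\ge\rho$, put

$$R(\pi,r)=\min_Q\sum_S\pi(S)\log\frac1{Q(B(S,r))},$$

where the minimum is over probability measures on $\mathcal N$. Taking $Q$ uniform shows that $0\le R(\pi,r)\le h$. As a minimum of linear functions, $R(\pi,r)$ is concave in $\pi$.

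**Lemma 2.3.** *Let $S$ have distribution $\pi$, and let $\pi_t$ be its posterior distribution given $Y_1,\dots,Y_t$. For every integer $s\ge1$ and every $r\ge\rho$,*

$$E\,R(\pi_s,r+\rho)\le\frac8s\,R(\pi,r)+41.$$

*Proof of Lemma 2.3.* Let $Q$ attain the minimum in $R(\pi,r)$. Given $S$, draw $U$ from $Q$ conditioned on $B(S,r)$, independently of the observations. Then $d(S,U)\le r$ and

$$I(U;S)\le E\,K\big(Q(\cdot\mid B(S,r)),Q\big)=R(\pi,r).$$

By the chain rule and data processing,

$$\sum_{t=1}^sI(U;Y_t\mid Y_1,\dots,Y_{t-1})=I(U;Y_1,\dots,Y_s)\le R(\pi,r).$$

Fix $t$ whose term is at most $R(\pi,r)/s$. Conditionally on $Y_1,\dots,Y_{t-1}$, the triple $(S,U,Y_t)$ is $r$-admissible, and $S$ has distribution $\pi_{t-1}$. Apply Lemma 2.2 conditionally and take expectations:

$$E\,R(\pi_{t-1},r+\rho)\le\frac8s\,R(\pi,r)+41.$$

The posteriors form a martingale, so concavity gives $E\,R(\pi_s,r+\rho)\le E\,R(\pi_{t-1},r+\rho)$. ∎

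The next lemma is a standard form of the minimax theorem.

**Lemma 2.4.** *Let $\mathcal M\subset\Theta$ be countable and have finitely many points in each ball. Let $\Theta''\subset\Theta$, and fix $N$ and $r$. Suppose that for each finitely supported prior on $\Theta''$, some $\mathcal M$-valued estimator based on $N$ observations satisfies $d(\hat S,S)\le r$ with Bayes probability at least $7/8$. Then one such estimator satisfies $P_S^N(d(\hat S,S)\le r)\ge7/8$ for all $S\in\Theta''$.*

*Proof of Lemma 2.4.* Consider the families $\psi=(\psi_u)_{u\in\mathcal M}$ in $L_\infty(\mu^N)$ with $\psi_u\ge0$ and $\sum_u\psi_u\le1$. They form a convex set, compact in the product of the weak* topologies. The success probability at $S$ is

$$\sum_{u\in\mathcal M\cap B(S,r)}\int\psi_u\,dP_S^N.$$

The sum is finite, so this is a continuous affine function of $\psi$.

By separation in finite dimension, for each finite $F\subset\Theta''$ some $\psi$ has success probability at least $7/8$ at all points of $F$. By compactness, one $\psi$ works on all of $\Theta''$. Assign the missing mass $1-\sum_u\psi_u$ to a fixed point of $\mathcal M$. ∎

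**Lemma 2.5.** *There is an absolute constant $m_0$ such that, for $\Theta'$ and $\mathcal N$ as above and every integer $j\ge1$, some estimator based on $j\lceil16h^{1/j}\rceil+m_0$ blocks has accuracy $(3j+4)\rho$ with probability at least $7/8$, for each $S\in\Theta'$.*

*Proof of Lemma 2.5.* By Lemma 2.4, it suffices to construct an $\mathcal N$-valued estimator for a given prior $\pi$ with finite support $F\subset\Theta'$. Put

$$s=\lceil16h^{1/j}\rceil,\qquad a_i=E\,R(\pi_{is},(i+1)\rho).$$

Then $a_0\le h$. Lemma 2.3, applied to the posterior $\pi_{is}$ and the next $s$ blocks, gives $a_{i+1}\le(8/s)a_i+41$. Since $8/s\le1/2$,

$$a_j\le h(8/s)^j+82\le83.$$

Put $r=(j+1)\rho$. After $js$ blocks, choose a measure $Q$ on $\mathcal N$ that comes within $1$ of the minimum defining $R(\pi_{js},r)$. The choice is measurable if we take the first suitable measure with positive rational weights. Then

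$$E\log\frac1{Q(B(S,r))}\le84.$$

By Markov's inequality, $Q(B(S,r))\ge e^{-3360}$ with probability at least $39/40$. Draw $M_0=\lceil4e^{3360}\rceil$ independent candidates from $Q$. On this event, some candidate lies within $r$ of $S$, except with conditional probability at most $e^{-4}<1/40$. Let $u^*$ be the first such candidate.

Choose $m_0$ with $M_0e^{-m_0/8}\le1/40$, and take $m_0$ new blocks. For each pair of candidates with $d(u,v)>2r+\rho$, test $F\cap B(u,r)$ against $F\cap B(v,r)$ as in (2.1). Output a candidate that has lost no test, if there is one, and any candidate otherwise.

The candidate $u^*$ wins all its tests except with conditional probability at most $1/40$. In that case the output was not compared with $u^*$, so it is within $2r+\rho$ of $u^*$. Its distance from $S$ is then at most $3r+\rho=(3j+4)\rho$. The total probability of failure is at most $3/40<1/8$. ∎

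*Proof of Theorem 1.1 under (E).* Lemma 2.5 with $\Theta'=\Theta$ gives (1.2). For the last assertion take $j=\lceil\log h\rceil$. Then $h^{1/j}\le e$ and $j\le2\log h$. ∎

## 3. Proof of Theorem 1.1 under the conditions on information and dimension

*Proof of Theorem 1.1 under (I).* Let $S$ be uniform on $M$ points whose pairwise distances exceed $\rho$. Apply Lemma 2.1 with $U=S$ and $r=0$. Here $\kappa=1/M$ and

$$I(S;Y)\le E\,K(P_S^n,P)\le h.$$

Hence $\log M\le4h+8\le8h$. The balls of radius $\rho$ around a maximal such set cover $\Theta$. So (E) holds with $8h$ in place of $h$. ∎

Under (D) the set $\Theta$ may be unbounded, so we first localize the parameter. We use the random partitions of Calinescu, Karloff and Rabani (2004), as applied to doubling spaces by Gupta, Krauthgamer and Lee (2003).

**Lemma 3.1.** *Assume (D). There is an estimator with countably many values, based on $34$ blocks, that has accuracy $1025h\rho$ with probability at least $7/8$ for each $S\in\Theta$.*

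*Proof of Lemma 3.1.* Let $\mathcal M\subset\Theta$ be a maximal set whose pairwise distances exceed $\rho$. By (D) it has finitely many points in each ball, and so is countable. By Lemma 2.4 we may fix a prior with finite support $F$.

Put $t=256h\rho$. Choose as centers a maximal subset of $F$ whose pairwise distances exceed $t$. Order the centers uniformly at random, and independently draw $\tau$ uniformly from $[t,2t]$. Assign each point of $F$ to the first center within distance $\tau$. The resulting cells have diameter at most $4t$. Call $S\in F$ *interior* if its cell contains $F\cap B(S,\rho)$.

Fix $S\in F$. List the centers within $4t$ of $S$ as $c_1,\dots,c_k$, in order of increasing distance. Three applications of (D) give $k\le e^{3h}$. Let $c_i$ be the first center, in the random order, with $d(c_i,S)\le\tau+\rho$. It precedes $c_1,\dots,c_{i-1}$ in that order. If $d(c_i,S)\le\tau-\rho$, then $S$ is interior. Therefore

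$$\Pr(S\text{ is not interior})\le\sum_{i=1}^k\frac{2\rho}{t}\cdot\frac1i\le\frac{2\rho(1+3h)}t\le\frac1{32}.$$

Give the cells independent uniform signs. Let $\Theta_+$ and $\Theta_-$ consist of the interior points of the positive and negative cells. These sets are at distance greater than $\rho$.

Now draw $S$ from the prior, observe $34$ blocks, and draw $S'$ from the posterior. Do this independently of the partition and the signs. The points $S$ and $S'$ have the same joint distribution with the data.

Fix the partition and the signs, and take the test (2.1) between $\Theta_+$ and $\Theta_-$. If $S$ and $S'$ lie in opposite sets, the test is wrong for one of them. This has probability at most $2e^{-34/8}$.

On the other hand, two interior points at distance greater than $4t$ lie in different cells, and so receive opposite signs with probability $1/2$. It follows that

$$\Pr(d(S,S')>4t)\le\frac2{32}+4e^{-34/8}<\frac18.$$

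Output a point of $\mathcal M$ within $\rho$ of $S'$. Its error is at most $4t+\rho\le1025h\rho$ with probability at least $7/8$. ∎

*Proof of Theorem 1.1 under (D).* Let $u$ be the value of the estimator of Lemma 3.1, and put $\Theta'=B(u,1025h\rho)$. By (D), the set $\Theta'$ is covered by at most $e^{h'}$ balls of radius $\rho$, where

$$h'=h\lceil\log_2(1025h)\rceil\le7h^2.$$

Apply Lemma 2.5 to $\Theta'$, using new blocks and $2j$ in place of $j$. Since $(h')^{1/(2j)}\le\sqrt7\,h^{1/j}$, the total number of blocks is at most $Cjh^{1/j}$. The resulting estimator has accuracy $(6j+4)\rho$ with probability at least $3/4$. This completes the proof of Theorem 1.1. ∎

*Proof of Corollary 1.2.* In Gaussian white noise, $K(P_S^n,P_0^n)=n\|S\|^2/2$. For densities, Jensen's inequality gives

$$K(P_S^n,\nu^n)=n\int S\log S\,d\nu\le n\log\|S\|^2.$$

So in both problems (I) holds with $h=bn$. If $\rho_n=\infty$ there is nothing to prove. Otherwise apply Theorem 1.1 to every $\rho>\rho_n$, and let $\rho$ decrease to $\rho_n$.

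The assertion on polynomial rates follows from this bound and (1.1). For convergence to zero, use (1.2) with $j=1$. It gives $r_N\le C\rho_n$ for all $N\ge Cbn^2$. ∎

## 4. Additional observations are necessary

We show that the passage from $n$ to a larger $N$ in Theorem 1.1 cannot be omitted.

**Proposition 4.1.** *There is $c>0$ such that, for arbitrarily large $M$, there is a family of $M$ distributions on a finite set and a metric on this family with*

$$\rho_1\le1,\qquad r_1\ge c\log M.$$

*Condition (E) holds for this family with $h=\log M$.*

*Proof of Proposition 4.1.* For a suitable fixed $D$ and arbitrarily large $M$, there is a connected $D$-regular graph on $M$ vertices whose nontrivial eigenvalues have modulus at most $D/32$. The expander mixing lemma says that the number $e(A,B)$ of edges between disjoint vertex sets then satisfies

$$\Big|e(A,B)-\frac{D|A||B|}M\Big|\le\frac D{32}\sqrt{|A||B|}. \tag{4.1}$$

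See Hoory, Linial and Wigderson (2006) for both facts.

Let $\Theta$ be the set of vertices, and let $P_S$ be uniform on the $D$ edges containing $S$. For a permutation $\sigma$ of $\Theta$, to be chosen below, let $d(S,S')$ be the graph distance between $\sigma S$ and $\sigma S'$.

Suppose $d(\Theta_1,\Theta_2)>1$. No edge joins $\sigma\Theta_1$ to $\sigma\Theta_2$, so (4.1) gives $\sqrt{|\Theta_1||\Theta_2|}\le M/32$. For nonempty $A\subset\Theta_1$ and $B\subset\Theta_2$, a second application of (4.1) gives

$$e(A,B)\le\frac D{16}\max(|A|,|B|).$$

We can therefore delete the vertices of $\Theta_1\cup\Theta_2$ one at a time so that each, when deleted, has at most $D/16$ neighbors remaining in the opposite set. Given the observed edge, look at its endpoints in $\Theta_1\cup\Theta_2$, and choose the set containing the one deleted last. Both errors of this test are at most $1/16$. Hence $\rho_1\le1$.

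Let $k$ be the largest integer with $D^{k+1}\le M/8$. For a uniformly random $\sigma$, the endpoints of a given edge are at $d$-distance at most $k$ with probability at most $D^{k+1}/(M-1)\le1/4$. Fix $\sigma$ for which at least $3/4$ of the edges have endpoints at $d$-distance greater than $k$.

Under the uniform prior, the observed edge is uniform, and the posterior is uniform on its two endpoints. So every estimator errs by more than $k/2$ with probability at least $3/8$. Thus $r_1\ge k/2\ge c\log M$. ∎
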